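\documentclass[a4paper]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\lh}{\hat{\ell}}
\newcommand{\Lh}{\hat{L}}

\title{\textbf{Beyond the Density: Dropout and Bootstrap Perturbations\\ for Adversarial Multi-armed Bandits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing analyses of follow the perturbed leader (FTPL) for adversarial bandits need the perturbation to have a density. Li and Tewari asked what happens with Bernoulli, random walk and dropout perturbations. We answer all three questions. Our main results concern the algorithm that multiplies each past importance-weighted loss by an independent non-negative weight of mean one and follows the leader. It has no learning rate, no forced exploration and no artificial data. We prove that its regret grows as $\sqrt T$ if and only if the weights have finite, non-zero variance. For dropout and for the Poisson bootstrap we find the exact order of the worst-case regret with $N$ arms: it is $\sqrt{NT\log N}$, the rate of EXP3, once $T$ exceeds $N\log^3N$ by a constant factor. The same algorithms adapt to small losses and to the unknown scale of the losses. On stochastic problems with gaps $\Delta_i$ their regret is $O(\sum_i\log^2T/\Delta_i)$, which is also tight. The main tool is a hazard rate inequality for weighted sums of independent variables that requires no smoothness.
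\end{abstract}
Keywords: online learning, multi-armed bandits, follow the perturbed leader, dropout, bootstrap

\section{Introduction}

Follow the Perturbed Leader (FTPL), due to \citet{Hannan57} and \citet{KV05}, adds noise to the cumulative losses and plays the action that then looks best. In the adversarial multi-armed bandit problem, the losses must first be estimated. With $N$ arms and $T$ rounds, the benchmarks are the $O(\sqrt{NT\log N})$ regret of EXP3 \citep{Auer02} and the minimax rate $\sqrt{NT}$ \citep{AB09}.

A series of papers has asked which perturbations work under bandit feedback. \citet{ALT15} showed that a bounded hazard rate suffices. \citet{LT17} weakened this condition and obtained $O(\sqrt{NT\log N}\log T)$ regret for the Gaussian. Following a conjecture of \citet{KT19}, \citet{Honda23} and \citet{Lee24} proved that suitably scaled Fr\'echet-type perturbations are minimax optimal, and that some of them also have logarithmic regret on stochastic problems.

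All these analyses differentiate the probability of playing an arm, so they need a density. With full information there is no such restriction. One can perturb by random walks \citep{DLN13}, or use \emph{dropout}, which deletes each past loss at random \citep{vEKW14,LT18}. Dropout is attractive because the data set the size of the noise and nothing is left to tune. The first open problem of \citet{LT17} can be put as follows.

\begin{question}\label{q}
What is the regret of FTPL in adversarial bandits with Bernoulli, random walk or dropout perturbations?
\end{question}

To our knowledge the question has remained open. The closest work is that of \citet{Wei26}, who obtains $\sqrt T$ regret in adversarial linear bandits by randomly reweighting past estimates. That algorithm also uses forced exploration and an additional smooth perturbation tuned to the horizon. Its analysis is based on Fisher information, and Wei points out that it rules out binary weights.

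Question~\ref{q} matters beyond FTPL, because random reweighting is the bootstrap. Playing the best arm of a bootstrap sample is a popular exploration heuristic \citep{EK14}. Applied to sample means, it can have essentially linear regret even on stochastic problems. The usual remedies are forced exploration and artificial observations \citep{Vaswani18,Kveton19,Wan23}.

This paper answers Question~\ref{q}. First, we show that any fixed, finitely supported perturbation of the cumulative estimates gives linear regret (Theorem~\ref{thm:finite}), whereas random walk perturbations give $O(\sqrt{NT\log(NT)})$ (Corollary~\ref{cor:walk}).

Second, we show that the bootstrap needs no remedy when it is applied to importance-weighted losses. \emph{Every} non-negative weight distribution with finite, non-zero variance gives regret $O(\sqrt{NT}\log N)$, together with a small-loss bound (Theorem~\ref{thm:adv}). The variance condition is also necessary for $\sqrt T$ regret (Theorem~\ref{thm:iff}). With a finite third moment, the same algorithm has regret $O(\sum_i\log^2T/\Delta_i)$ on stochastic problems with a unique best arm (Theorem~\ref{thm:sto}).

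Finally, we determine exact rates. For dropout and Poisson weights the worst-case bound improves to $O(\sqrt{NT\log N}+N\log^2N)$ (Theorem~\ref{thm:sharp}). No finite-variance weight distribution improves on the leading term, or on the stochastic bound (Theorems~\ref{thm:lowadv} and~\ref{thm:lowsto}). Thus deleting a random half of the past estimates and following the leader matches tuned EXP3. The logarithmic factors that separate this algorithm from Fr\'echet perturbations cannot be removed.

\section{Follow the Perturbed Leader with Random Weights}

There are $N\ge2$ arms and $T\ge2$ rounds. In round $t$ the adversary picks losses $\ell_t\in[0,1]^N$, possibly at random and depending on earlier rounds. The learner picks an arm $i_t$ and observes only $\ell_{t,i_t}$. The regret is
\[
R_T=\EE\sum_{t=1}^T\ell_{t,i_t}-L^*,\qquad L^*=\min_i\EE\sum_{t=1}^T\ell_{t,i}.
\]
For a sequence fixed in advance this is the usual expected regret, and $R_T^*$ denotes its supremum over such sequences. Our upper bounds hold for all the adversaries above. Our lower bounds use fixed sequences.

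\subsection{The Algorithmic Template}

Let $\cD$ be a distribution on $[0,\infty)$ with mean one, and let $W\sim\cD$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Framework 1: FTPL with random weights.} For $t=1,2,\dots$

\textbf{Sampling:} Draw fresh independent weights $W_1,\dots,W_{t-1}\sim\cD$. Play the arm $i_t$ that minimizes $\sum_{s<t}W_s\lh_{s,i}$, breaking ties by smallest index.

\textbf{Estimation:} Set $\lh_t=(\ell_{t,i_t}/p_{t,i_t})\,\mathbf e_{i_t}$, where $p_t$ is the distribution of $i_t$ given the past.
\end{minipage}}
\end{center}

With $\Lh_t=\sum_{s\le t}\lh_s$, this is FTPL on $\Lh_{t-1}$ with perturbation $\sum_{s<t}(W_s-1)\lh_s$. Dropout takes $W=1/\beta$ with probability $\beta\in(0,1)$ and $W=0$ otherwise. The Poisson bootstrap takes $W\sim\mathrm{Poisson}(1)$, and the Bayesian bootstrap takes $W\sim\mathrm{Exp}(1)$. Multiplying all losses by a positive constant does not change the algorithm's play. Our bounds therefore extend by scaling to losses in $[0,B]$ with $B$ unknown.

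We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that depends only on $\cD$. The value of $C$ may change between occurrences. We abbreviate
\[
q_t=p_{t,i_t},\qquad b_t=\lh_{t,i_t},\qquad c_t=q_tb_t=\ell_{t,i_t}.
\]
In the analysis, $(W_s)$ is a single i.i.d.\ sequence independent of the game, and $\PP_W,\EE_W$ refer to it with the history held fixed. Put
\[
S_{t,i}=\sum_{s\le t}W_s\lh_{s,i},\qquad \Phi_t=\EE_W\min_iS_{t,i},\qquad D_t=c_t-(\Phi_t-\Phi_{t-1}),\qquad D_{1:t}=\sum_{s\le t}D_s.
\]
We call $D_t$ the \emph{divergence penalty}. Each $\lh_s$ has at most one non-zero entry, so $S_{t,1},\dots,S_{t,N}$ are independent under $\PP_W$.

Let $\varphi_t(x)$ be the $\PP_W$-probability that $i_t$ is the leader of $S_{t-1}$ when its own score is replaced by $x$. This function is non-increasing. Let $P_t(x)=\EE_W\varphi_t(S_{t-1,i_t}+x)$, so that $P_t(0)=q_t$. The next lemma adapts the standard potential argument \citep{ALT15,LT17}. As in the latter paper, some entries of $p_t$ may be zero.

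\begin{lemma}\label{lem:decomp}
{\bf (Decomposition of the Regret)}
We have $\Phi_t\le\min_i\Lh_{t,i}$ and $R_T\le\EE D_{1:T}$. Moreover $0\le D_t\le c_t$, and
\begin{equation}\label{eq:div}
D_t\le\EE_W\big[W_tb_t\,\big(P_t(0)-P_t(W_tb_t)\big)\big].
\end{equation}
\end{lemma}
\begin{proof}
The first claim holds because $\EE_WS_{t,i}=\Lh_{t,i}$. Hence $\sum_tc_t-\Lh_{T,i}\le\sum_tc_t-\Phi_T=D_{1:T}$. The conditional mean of $\lh_{t,i}$ is $\ell_{t,i}\ind\{p_{t,i}>0\}\le\ell_{t,i}$, which gives the second claim.

Raising the score of $i_t$ by $b\ge0$ raises the minimum by an amount in $[0,b]$. The amount is $b$ if $i_t$ is the leader afterwards, and $0$ if it was not the leader before. Therefore
\[
\EE_W[W_tb_tP_t(W_tb_t)]\le\Phi_t-\Phi_{t-1}\le\EE_W[W_tb_tP_t(0)]=c_t.\qedhere
\]
\end{proof}

\subsection{Computing the Estimates}

The probability $q_t$ has no convenient closed form, but geometric resampling \citep{NB13} applies. Repeat the sampling step until $i_t$ has appeared $M=\lceil10\log T\rceil$ times, and replace $1/q_t$ by the number of draws divided by $M$. This takes at most $MN$ draws per round in expectation.

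The upper bounds of Section~\ref{sec:upper} survive this change. Indeed, $c_t:=q_tb_t$ now has conditional mean $\ell_{t,i_t}$ and second moment at most $2$. A Chernoff bound gives $\PP(c_t>2)\le(2/e)^M\le T^{-3}$. By Cauchy--Schwarz, the event that some $c_t$ exceeds $2$ contributes at most $\sqrt2$ to $\EE D_{1:T}$. Outside that event our pathwise estimates apply to $c_t/2$, and the steps that take expectations use only conditional means. From now on we use exact probabilities.

\subsection{The Obstacle Created by Atoms}

By \eqref{eq:div}, we must control the relative drop $1-P_t(b)/P_t(0)$. A bounded hazard rate makes it $O(b)$. An atom can make it constant for arbitrarily small $b$. The following result shows that this is a real obstacle, and it settles the Bernoulli case.

\begin{theorem}\label{thm:finite}
{\bf (Linear Regret for Finite Support)}
Suppose the sampling step minimizes $\Lh_{t-1,i}+\eta_tZ_{t,i}$, where the scales $\eta_t\ge0$ are arbitrary and the $Z_{t,i}$ are i.i.d.\ with finite support and smallest atom $\alpha$. Then $R_T^*\ge\alpha^NT/32$.
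\end{theorem}
\begin{proof}
Give arm $1$ loss $1/2$ and all other arms loss $1$. Let $n$ count the plays of the other arms. Every non-zero $p_{t,i}$ is at least $\alpha^N$. If $n\le\alpha^NT/8$, then whenever $t-1\ge T/2$ we have $\Lh_{t-1,2}\le T/8<3T/16\le\Lh_{t-1,1}$. In those rounds $p_{t,1}\le\PP(Z_{t,1}<Z_{t,2})\le1/2$, and there are at least $T/3$ of them. So in all cases $n+\sum_t(1-p_{t,1})\ge\alpha^NT/8$. The left side has expectation $2\EE n=4R_T$.
\end{proof}

\section{A Hazard Rate for Weighted Sums}

Sums of independent variables behave better than single ones. The Littlewood--Offord inequality of \citet{Erdos45} bounds the drop $P_t(0)-P_t(b)$ by $O(1/\sqrt r)$ when $r$ coefficients are at least $b$. This is the tool that \citet{LT18} use with full information. For bandits we need an extra factor of about $P_t(0)$, to cancel the importance weight. We get it by combining an exchange argument, in the spirit of Sperner's theorem, with the entropy proof of the level-one inequality \citep[cf.][]{Talagrand96}.

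Assume that $W$ is not constant. Fix $w_0\ge0$ and $\delta>0$ such that
\[
\pi_-=\PP(W\le w_0)>0,\qquad \pi_+=\PP(W\ge w_0+\delta)>0.
\]
Throughout this section, $S=\sum_sa_sW_s$ is a finite sum with $a_s\ge0$, and $J$ is a set of $r\ge1$ indices on which $a_s\ge a>0$. The function $\varphi:\mathbb R\to[0,\infty)$ is bounded and non-increasing, and $P(x)=\EE\varphi(S+x)$. Define the mean-one variables
\[
U=\frac1{r\pi_+}\sum_{s\in J}\ind\{W_s\ge w_0+\delta\},\qquad V=\frac1{r\pi_-}\sum_{s\in J}\ind\{W_s\le w_0\}.
\]

\begin{lemma}\label{lem:swap}
{\bf (Exchange Inequality)}
For all $x$ and $0\le b\le\delta a$, we have $\EE[U\varphi(S+x)]\le\EE[V\varphi(S+x+b)]$.
\end{lemma}
\begin{proof}
Fix $s\in J$ and condition on the other weights. Let $z$ be the value of $S+x$ at $W_s=w_0$. Then
\[
\EE[\varphi(S+x)\mid W_s\ge w_0+\delta]\le\varphi(z+\delta a_s)\le\varphi(z+b)\le\EE[\varphi(S+x+b)\mid W_s\le w_0].
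\]
Take expectations and average over $s\in J$.
\end{proof}

Let $H(x)=\EE[f_x\log f_x]$ be the relative entropy of the density $f_x=\varphi(S+x)/P(x)$, with $H(x)=0$ if $P(x)=0$. For $b\ge0$ put
\[
u=\frac{1+b/a}{\sqrt r}.
\]

\begin{lemma}\label{lem:entropy}
For every $b\ge0$, we have $P(0)-P(b)\lesssim u\,\sup_{0\le x\le b}P(x)\sqrt{H(x)}$.
\end{lemma}
\begin{proof}
For $0\le b'\le\delta a$, Lemma~\ref{lem:swap} gives
\[
P(x)-P(x+b')\le\EE[(1-U)\varphi(S+x)]+\EE[(V-1)\varphi(S+x+b')].
\]
Let $X$ be $1-U$ or $V-1$. Hoeffding's lemma gives $\log\EE e^{\theta X}\le C\theta^2/r$. The Gibbs variational inequality then gives $\theta\,\EE[Xf_x]\le H(x)+C\theta^2/r$ for all $\theta>0$, so $\EE[Xf_x]\lesssim\sqrt{H(x)/r}$. Divide $[0,b]$ into $\lceil b/(\delta a)\rceil$ steps and add the resulting bounds.
\end{proof}

\begin{theorem}\label{thm:hazard}
{\bf (Hazard Bound without a Density)}
If $\varphi\le1$ and $p=P(0)>0$, then for every $b\ge0$,
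\[
1-\frac{P(b)}{P(0)}\lesssim u\sqrt{\log(1/p)}+u^2
\qquad\text{and}\qquad
1-\frac{P(b)}{P(0)}\lesssim u\sqrt{\log(e/p)}.
\]
\end{theorem}
\begin{proof}
Let $z=1-P(b)/p$. For $x\in[0,b]$ with $P(x)>0$, write $P(x)=p(1-z')$, where $0\le z'\le z$. Since $H(x)\le\log(1/P(x))$ and $\log\frac1{1-z'}\le\frac{z'}{1-z'}$,
\[
P(x)\sqrt{H(x)}\le p\big(\sqrt{\log(1/p)}+\sqrt z\big).
\]
Lemma~\ref{lem:entropy} yields $z\le Cu\sqrt{\log(1/p)}+Cu\sqrt z$. The first bound follows from $Cu\sqrt z\le(z+C^2u^2)/2$. The second follows from the first if $u\le1$, and from $z\le1$ otherwise.
\end{proof}

This already covers random walks, which are drawn afresh in every round as usual for bandits.

\begin{corollary}\label{cor:walk}
{\bf (Regret Bound for Random Walks)}
Suppose the sampling step minimizes $\Lh_{t-1,i}+\sqrt N\,Z_{t,i}$, where each $Z_{t,i}$ is an independent sum of $t$ uniform random signs. Then $R_T=O(\sqrt{NT\log(NT)})$.
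\end{corollary}
The proof is in Appendix~\ref{app:walk}.

\section{Weights with Finite Variance}\label{sec:upper}

We return to Framework~1 and assume in this section that $0<\mathrm{Var}(W)<\infty$. A new estimate is then hidden by the noise on earlier estimates of about the same size. As in \citet{LT18}, we exploit this by grouping rounds by scale.

\subsection{Control of the Divergence Penalty}

Rounds with $c_t=0$ have $D_t=0$, and we ignore them. A round has \emph{level} $k\ge1$ if $2^{-k}<q_t\le2^{1-k}$. Two rounds are \emph{similar} if they have the same arm, the same level, and losses $c_t$ in the same interval $(2^{-l-1},2^{-l}]$ for an integer $l\ge0$. Let $m_t$ count the rounds $s\le t$ that are similar to $t$, including $t$ itself. For a set $\cT$ of rounds, let $c(\cT)=\sum_{t\in\cT}c_t$.

\begin{lemma}\label{lem:control}
{\bf (Divergence Penalty Control)}
Let $\kappa\ge1$ be an integer. Parts (a)--(c) hold for every history.
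\begin{enumerate}
\item[(a)] A round of level $k$ has $D_t\lesssim c_t\sqrt{k/m_t}$. If $\EE W^3<\infty$, then also $D_t\lesssim c_t\big(\sqrt{\log(1/q_t)/m_t}+1/m_t\big)$.
\item[(b)] If all rounds of $\cT$ have the same arm and level, then $\sum_{t\in\cT}c_t/\sqrt{m_t}\le4\sqrt{c(\cT)}$.
\item[(c)] If the rounds of $\cT$ have level at most $\kappa$ and use at most $M$ arms, then $\sum_{t\in\cT}D_t\lesssim\kappa\sqrt{Mc(\cT)}$.
\item[(d)] The rounds of level above $\kappa$ contribute at most $CN\sqrt{\kappa2^{-\kappa}T}$ to $\EE D_{1:T}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $m_t=1$, use $D_t\le c_t$. Otherwise the $m_t-1$ earlier similar rounds have estimates of at least $b_t/4$. Apply Theorem~\ref{thm:hazard} to $\varphi_t$ and $S_{t-1,i_t}$ with $b=W_tb_t$, so that $u\lesssim(1+W_t)/\sqrt{m_t}$. Substitute in \eqref{eq:div}, using $b_tP_t(0)=c_t$ and $\log(e/q_t)\le2k$.

(b) Suppose $n_l$ rounds of $\cT$ have losses in the $l$th interval. Their values of $m_t$ are distinct, so the sum is at most
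\[
\sum_l2^{1-l}\sqrt{n_l}\le2\Big(\sum_l2^{-l}\Big)^{1/2}\Big(\sum_l2^{-l}n_l\Big)^{1/2}\le4\sqrt{c(\cT)}.
\]

(c) Let $\cT_{i,k}$ be the rounds of $\cT$ with arm $i$ and level $k$. By (a) and (b),
\begin{equation}\label{eq:cells}
\sum_{t\in\cT}D_t\lesssim\sum_{i,k}\sqrt{k\,c(\cT_{i,k})}.
\end{equation}
Now apply Cauchy--Schwarz.

(d) In each round, the probability of playing $i$ at level $k$ is at most $2^{1-k}$. Hence $\EE c(\cT_{i,k})\le2^{1-k}T$. Apply Jensen's inequality to \eqref{eq:cells} and sum over $k>\kappa$.
\end{proof}

\subsection{Adversarial and Stochastic Losses}

\begin{theorem}\label{thm:adv}
{\bf (Regret Bound for Finite Variance)}
We have $R_T\le\EE D_{1:T}\lesssim\sqrt{NT}\log N$. If $T\ge N$, then also
\[
R_T\lesssim\sqrt{NL^*}\,\log T+N\log^2T.
\]
\end{theorem}
\begin{proof}
Parts (c) and (d) of Lemma~\ref{lem:control}, with $\EE\sum_tc_t=L^*+R_T\le T$, give
\[
\EE D_{1:T}\lesssim\kappa\sqrt{N(L^*+R_T)}+N\sqrt{\kappa2^{-\kappa}T}.
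\]
For the first bound take $\kappa=\lfloor\log_2N\rfloor$. For the second take $\kappa=\lceil4\log_2T\rceil$, which makes the last term $O(1)$, and solve for $R_T$.
\end{proof}

Let $n_i$ be the number of plays of arm $i$. We use the self-bounding condition and argument of \citet{ZS21}. The condition is that for some arm $i^*$, gaps $\Delta_i\in(0,1]$ and $\Gamma\ge0$,
\begin{equation}\label{eq:self}
R_T\ge\sum_{i\ne i^*}\Delta_i\EE n_i-\Gamma.
\end{equation}
It holds with $\Gamma=0$ for i.i.d.\ losses with a unique best arm. Positive $\Gamma$ allows for adversarial corruption.

\begin{theorem}\label{thm:sto}
{\bf (Regret Bound for Stochastic Losses)}
Assume \eqref{eq:self}, $\EE W^3<\infty$ and $T\ge N$. With $\Lambda=\sum_{i\ne i^*}1/\Delta_i$,
\[
R_T\lesssim\Lambda\log^2T+\sqrt{\Gamma\Lambda}\,\log T.
\]
\end{theorem}
\begin{proof}
Take $\kappa=\lceil4\log_2T\rceil$. Levels above $\kappa$ contribute $O(1)$, so we consider only the others. By Lemma~\ref{lem:control}(c), each arm $i\ne i^*$ contributes at most $C\kappa\sqrt{\EE n_i}$.

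Put $\nu=\sum_{i\ne i^*}\EE n_i=\EE\sum_t(1-p_{t,i^*})$. The expected number of plays of $i^*$ at level two or more is at most $\EE\sum_tp_{t,i^*}\ind\{p_{t,i^*}\le1/2\}\le\nu$. These plays contribute at most $C\kappa\sqrt\nu$.

For the plays of $i^*$ at level one, we have $\log(1/q_t)\le2(1-p_{t,i^*})$ and $\sum c_t/m_t\le\sum_l2^{-l}(1+\log T)\lesssim\kappa$. By the second bound of Lemma~\ref{lem:control}(a) and Cauchy--Schwarz, they contribute at most $C(\sqrt{\kappa\nu}+\kappa)$. Altogether,
\[
R_T\lesssim\kappa+\kappa\sum_{i\ne i^*}\sqrt{\EE n_i}\le\kappa+\kappa\sqrt{\Lambda(R_T+\Gamma)}.
\]
Solve for $R_T$ and use $\Lambda\ge1$.
\end{proof}

\subsection{Dropout and Poisson Weights}

Say that $\cD$ is of \emph{dropout type} if it has finite variance, $\pi:=\PP(W=0)>0$, and $\PP(0<W<\delta)=0$ for some $\delta>0$. We then take $w_0=0$, so that $\pi_-=\pi$. Dropout and Poisson weights are of this type.

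Theorem~\ref{thm:adv} pays one factor of $\sqrt{\log N}$ for the hazard bound and another for the number of levels. To save one of them, we let the largest estimates of an arm smooth $\varphi_t$ on a coarse scale, and then use the similar rounds on a fine scale. Two-scale bounds of this kind for concentration functions go back to \citet{Kesten69}. The coarse step fails only if the arm's total consists of a few large estimates. Few arms can be like that, since otherwise one of them would probably have all its large estimates dropped, and $\Phi_t$ would be small.

In this subsection $\kappa=\lfloor\log_2N\rfloor$. For a level $k\le\kappa$, put
\[
d=\kappa-k,\qquad g_k=\log\frac{e\kappa}{d+1},\qquad r_k=\min\{r\in\mathbb N:\pi^r\le2^{-k-d/2}\}.
\]
Then $r_k\lesssim\kappa$, $\pi^{-r_k}\lesssim N2^{-d/2}$, and $\sum_{k\le\kappa}g_k^2\le\kappa\int_0^1\log^2(e/x)\,dx=5\kappa$. The \emph{$k$-trimmed sum} of an arm is the sum of its estimates so far with the $r_k$ largest removed. It never decreases over time.

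\begin{lemma}\label{lem:two}
{\bf (Two-Scale Divergence Penalty Control)}
Let $\cD$ be of dropout type and let round $t$ have level $k\le\kappa$. Suppose that before round $t$, arm $i_t$ has $k$-trimmed sum at least $y>0$ and at most $n$ plays, where $n\ge\kappa^2$. Then
\[
D_t\lesssim\frac{c_t}{\sqrt{m_t}}\Big(g_k+\sqrt\kappa\,\min\{1,2^kn/y\}\Big).
\]
\end{lemma}
The proof is in Appendix~\ref{app:two}.

\begin{theorem}\label{thm:sharp}
{\bf (Regret Bound for Dropout)}
If $\cD$ is of dropout type, then
\[
R_T\lesssim\sqrt{NT\log N}+N\log^2N.
\]
\end{theorem}
\begin{proof}
Since $R_T\le T$, we may assume $T\ge N\kappa^2$. Levels above $\kappa$ contribute at most $C\sqrt{\kappa NT}$ by Lemma~\ref{lem:control}(d). We bound the penalties of the other levels for a fixed history. Write $D=D_{1:T}$ and $A_t=\sum_{s\le t}c_s$.

\emph{Early rounds.} The rounds with $A_{t-1}<1+2D$ have total loss at most $2+2D$. They contribute at most $C\kappa\sqrt{N(1+D)}$ by Lemma~\ref{lem:control}(c).

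Divide the remaining rounds into epochs, where epoch $j\ge0$ consists of those with $2^j\le A_{t-1}<2^{j+1}$. A non-empty epoch has $2^j\le T$ and total loss at most $2^{j+1}$. Let $\tau$ be its first round and let $y=2^{j-2}$. Then
\begin{equation}\label{eq:philarge}
\Phi_{\tau-1}\ge A_{\tau-1}-D\ge A_{\tau-1}/2\ge2y.
\end{equation}

\emph{Light arms.} Fix an epoch $j$ and a level $k$. Call an arm \emph{light} if it is arm $1$ or if its $k$-trimmed sum before round $\tau$ is below $y$. Let $M$ be the number of light arms.

To bound $\Phi_{\tau-1}$, select the first light arm other than arm $1$ whose $r_k$ largest estimates all receive weight zero. If there is none, select arm $1$. This choice is independent of all the other weights, including those of arm $1$. Therefore
\[
\Phi_{\tau-1}\le y+\Lh_{T,1}(1-\pi^{r_k})^{M-1}.
\]
Together with \eqref{eq:philarge}, this gives $\Lh_{T,1}\ge y$ and
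\[
M\le1+\pi^{-r_k}\log(\Lh_{T,1}/y)\lesssim N2^{-d/2}\big(\Lh_{T,1}/2^j\big)^{1/2}.
\]
By \eqref{eq:cells} and Cauchy--Schwarz, the plays of light arms at level $k$ in epoch $j$ contribute at most
\[
C\sqrt{\kappa M2^j}\lesssim\sqrt{\kappa N}\,2^{-d/4}\big(2^j\Lh_{T,1}\big)^{1/4}.
\]
The sum over $k$ and $j$ is at most $C\sqrt{\kappa N}(T\Lh_{T,1})^{1/4}$. Since $\EE\Lh_{T,1}\le T$, its expectation is at most $C\sqrt{\kappa NT}$.

\emph{Other arms.} In each remaining round, apply Lemma~\ref{lem:two} with $n=n_i+T/N$, where $i=i_t$. By Lemma~\ref{lem:control}(b) and Cauchy--Schwarz, the terms containing $g_k$ sum to at most $C(NT\sum_kg_k^2)^{1/2}\lesssim\sqrt{\kappa NT}$.

For the other terms, fix epoch $j$ and put $v_{i,k}=2^k(n_i+T/N)/y$. Since $\sum_i(n_i+T/N)=2T$ and $2^\kappa\le N$, we have $\sum_{i,k}\sqrt{v_{i,k}}\lesssim N\sqrt{T/2^j}$. Use $\min\{1,v\}\le v^{1/4}$, Lemma~\ref{lem:control}(b) and Cauchy--Schwarz. The epoch contributes at most
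\[
C\sqrt\kappa\,\Big(2^j\sum_{i,k}\sqrt{v_{i,k}}\Big)^{1/2}\lesssim\sqrt{\kappa N}\,(2^jT)^{1/4},
\]
and the sum over $j$ is at most $C\sqrt{\kappa NT}$.

We have shown that $\EE D\lesssim\sqrt{\kappa NT}+\kappa\sqrt{N(1+\EE D)}$. Hence $\EE D\lesssim\sqrt{\kappa NT}+N\kappa^2$.
\end{proof}

\section{Lower Bounds and a Necessary Condition}

The lower bounds for Framework~1 rest on two lemmas. The first is a standard change of measure estimate; see \citet{MS90} for sharper results on random signs.

\begin{lemma}\label{lem:tail}
Suppose $0<\mathrm{Var}(W)<\infty$. There is $\gamma\in(0,1)$, depending only on $\cD$, such that for every finite sum $S=\sum_sa_sW_s$ with $a_s\ge0$, every index set $J$ and every $\varepsilon\in[0,\gamma]$,
\[
\PP(S\ge\EE S)\ge\gamma,\qquad
\PP\Big(S\le\EE S-\varepsilon\sum_{s\in J}a_s\Big)\ge\gamma e^{-\varepsilon^2|J|/\gamma}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:tail}.

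The second lemma turns the spread of the scores into regret. Let all losses equal $1$ for the first $\tau=\lfloor T/2\rfloor$ rounds. After these rounds, say that arm $i$ is \emph{$(x,\zeta)$-behind} if $\PP_W(S_{\tau,i}-\min_jS_{\tau,j}\ge x)\ge2\zeta$.

\begin{lemma}\label{lem:behind}
For any $\cD$ and $0<x\le T/2$, we have $R_T^*\ge\frac{\zeta x}{2N}\,\EE\,\#\{i:\text{arm $i$ is $(x,\zeta)$-behind}\}$.
\end{lemma}
\begin{proof}
After round $\tau$, give arm $i$ loss $0$ and all other arms loss $1$. Let $n$ count the plays of the other arms after round $\tau$. The regret is $\EE n=\EE\sum_{t>\tau}(1-p_{t,i})$.

Suppose arm $i$ is behind and $p_{t+1,i}\ge1-\zeta$ for some $\tau\le t<T$. Then with $\PP_W$-probability at least $\zeta$,
\[
\min_jS_{t,j}=S_{t,i}=S_{\tau,i}\ge\min_jS_{\tau,j}+x.
\]
The minimum never decreases and $D_s\ge0$, so $n\ge\Phi_t-\Phi_\tau\ge\zeta x$. If there is no such $t$, then $\sum_{t>\tau}(1-p_{t,i})\ge\zeta T/2\ge\zeta x$. Thus twice the regret is at least $\zeta x\,\PP(i\text{ is behind})$. Average over $i$.
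\end{proof}

The factor $\sqrt{\log N}$ comes from the most favorable of many independent perturbations, as it does for Gaussian Thompson sampling \citep{AG13}.

\begin{theorem}\label{thm:lowadv}
{\bf (Adversarial Lower Bound)}
If $0<\mathrm{Var}(W)<\infty$ and $T\ge CN\log^2N$ for a large enough $C$, then $R_T^*\gtrsim\sqrt{NT\log N}$. In particular, weights of dropout type have $R_T^*=\Theta(\sqrt{NT\log N})$ for $T\ge CN\log^3N$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:adv} gives $\EE D_{1:\tau}\le\tau/4$. So with probability at least $1/2$, all arms have $\Lh_{\tau,i}\ge\Phi_\tau=\tau-D_{1:\tau}\ge\tau/2$. Fix such a history, and let $i$ be one of the $\lfloor N/2\rfloor$ arms with the largest $\Lh_{\tau,i}$. Among the other $\lceil N/2\rceil$ arms, at least $N/4$ were played at most $4\tau/N$ times.

Put $\varepsilon=\sqrt{\gamma N\log N/(4\tau)}$, which is at most $\gamma$. By Lemma~\ref{lem:tail}, each of these arms $j$ satisfies $S_{\tau,j}\le(1-\varepsilon)\Lh_{\tau,j}\le(1-\varepsilon)\Lh_{\tau,i}$ with probability at least $\gamma/N$. Also $S_{\tau,i}\ge\Lh_{\tau,i}$ with probability at least $\gamma$. By independence, arm $i$ is $(\varepsilon\tau/2,\zeta)$-behind with $2\zeta=\gamma(1-e^{-\gamma/4})$. Apply Lemma~\ref{lem:behind}. The last claim follows from Theorem~\ref{thm:sharp}.
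\end{proof}

\begin{theorem}\label{thm:lowsto}
{\bf (Stochastic Lower Bound)}
Suppose $0<\mathrm{Var}(W)<\infty$. Let $\ell_{t,1}=1/2$ and $\ell_{t,i}=1/2+\Delta_i$ for all $t$ and $i\ne1$, where $0<\Delta_i\le\gamma/88$. Then
\[
\liminf_{T\to\infty}\frac{R_T}{\log^2T}\gtrsim\sum_{i\ne1}\frac1{\Delta_i}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:lowsto}. We end with the characterization of the weights that work.

\begin{theorem}\label{thm:iff}
{\bf (Necessary and Sufficient Condition)}
Fix $N\ge2$ and any distribution $\cD$ on $[0,\infty)$ with mean one. Then $R_T^*=O(\sqrt T)$ if and only if $0<\mathrm{Var}(W)<\infty$. Zero variance gives linear regret, and infinite variance gives $R_T^*/\sqrt T\to\infty$.
\end{theorem}
\begin{proof}
Sufficiency is Theorem~\ref{thm:adv}. Zero variance is Theorem~\ref{thm:finite} with $Z_{t,i}=0$.

For infinite variance we use an inequality of \citet{Esseen68}. If the $X_s$ are independent and the $X_s'$ are independent copies, then for every interval $I$ of length $\lambda$,
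\[
\PP\Big(\sum_sX_s\in I\Big)\le C\Big(\sum_s\EE\min\{(X_s-X_s')^2/\lambda^2,1\}\Big)^{-1/2},
\]
with an absolute constant $C$. Fix $K>0$ and let $x=K\sqrt T$. After $\tau$ rounds of unit losses, some arm $j$ has at least $\tau/N$ estimates, each at least $1$. For $S_{\tau,j}$ and $\lambda=2x$, the sum on the right is at least
\[
\frac{\tau}{4Nx^2}\,\EE\min\{(W-W')^2,4x^2\},
\]
which tends to infinity with $T$. So for large $T$, every history and any other arm $j'$, we have $\PP_W(|S_{\tau,j}-S_{\tau,j'}|\le x)\le1/3$. One of the two arms is then $(x,1/6)$-behind. Lemma~\ref{lem:behind} gives $R_T^*\ge K\sqrt T/(12N)$, and $K$ was arbitrary.
\end{proof}

\section{Conclusion and Future Work}

When the noise multiplies the individual loss estimates, FTPL for bandits needs neither a density nor a learning rate. A finite, non-zero variance is exactly the condition for $\sqrt T$ regret. For dropout and the Poisson bootstrap we have matching upper and lower bounds in both the adversarial and the stochastic setting.

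Several questions remain. For weights that are not of dropout type, including the Bayesian bootstrap, our worst-case bounds differ by a factor of $\sqrt{\log N}$. The stochastic upper bound assumes a unique best arm and a third moment, and we do not know whether either is needed. We have also not treated additive perturbations from a fixed discrete law with infinite support.

Finally, Framework~1 redraws all weights in every round. Practical implementations keep a finite ensemble of persistent weight sequences. It would be useful to know how large the ensemble must be to retain these guarantees.

\begin{thebibliography}{99}
\bibitem[Abernethy et~al.(2015)]{ALT15} J.~Abernethy, C.~Lee, and A.~Tewari. Fighting bandits with a new kind of smoothness. \emph{NeurIPS}, 2015.
\bibitem[Agrawal and Goyal(2013)]{AG13} S.~Agrawal and N.~Goyal. Further optimal regret bounds for Thompson sampling. \emph{AISTATS}, 2013.
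\bibitem[Audibert and Bubeck(2009)]{AB09} J.-Y. Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem[Auer et~al.(2002)]{Auer02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32, 2002.
\bibitem[Devroye et~al.(2013)]{DLN13} L.~Devroye, G.~Lugosi, and G.~Neu. Prediction by random-walk perturbation. \emph{COLT}, 2013.
\bibitem[Eckles and Kaptein(2014)]{EK14} D.~Eckles and M.~Kaptein. Thompson sampling with the online bootstrap. arXiv:1410.4009, 2014.
\bibitem[Erd\H{o}s(1945)]{Erdos45} P.~Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.}, 51, 1945.
\bibitem[Esseen(1968)]{Esseen68} C.-G. Esseen. On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete}, 9, 1968.
\bibitem[Hannan(1957)]{Hannan57} J.~Hannan. Approximation to Bayes risk in repeated play. \emph{Contributions to the Theory of Games}, 3, 1957.
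\bibitem[Honda et~al.(2023)]{Honda23} J.~Honda, S.~Ito, and T.~Tsuchiya. Follow-the-perturbed-leader achieves best-of-both-worlds for bandit problems. \emph{ALT}, 2023.
\bibitem[Kalai and Vempala(2005)]{KV05} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.}, 71, 2005.
\bibitem[Kesten(1969)]{Kesten69} H.~Kesten. A sharper form of the Doeblin--L\'evy--Kolmogorov--Rogozin inequality for concentration functions. \emph{Math. Scand.}, 25, 1969.
\bibitem[Kim and Tewari(2019)]{KT19} B.~Kim and A.~Tewari. On the optimality of perturbations in stochastic and adversarial multi-armed bandit problems. \emph{NeurIPS}, 2019.
\bibitem[Kveton et~al.(2019)]{Kveton19} B.~Kveton et al. Garbage in, reward out: Bootstrapping exploration in multi-armed bandits. \emph{ICML}, 2019.
\bibitem[Lee et~al.(2024)]{Lee24} J.~Lee, J.~Honda, S.~Ito, and M.~Oh. Follow-the-perturbed-leader with Fr\'echet-type tail distributions: Optimality in adversarial bandits and best-of-both-worlds. \emph{COLT}, 2024.
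\bibitem[Li and Tewari(2017)]{LT17} Z.~Li and A.~Tewari. Beyond the hazard rate: More perturbation algorithms for adversarial multi-armed bandits. arXiv:1702.05536, 2017.
\bibitem[Li and Tewari(2018)]{LT18} Z.~Li and A.~Tewari. Sampled fictitious play is Hannan consistent. \emph{Games Econ. Behav.}, 109, 2018.
\bibitem[Montgomery-Smith(1990)]{MS90} S.~Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.}, 109, 1990.
\bibitem[Neu and Bart\'ok(2013)]{NB13} G.~Neu and G.~Bart\'ok. An efficient algorithm for learning with semi-bandit feedback. \emph{ALT}, 2013.
\bibitem[Talagrand(1996)]{Talagrand96} M.~Talagrand. How much are increasing sets positively correlated? \emph{Combinatorica}, 16, 1996.
\bibitem[van Erven et~al.(2014)]{vEKW14} T.~van Erven, W.~Kot{\l}owski, and M.~Warmuth. Follow the leader with dropout perturbations. \emph{COLT}, 2014.
\bibitem[Vaswani et~al.(2018)]{Vaswani18} S.~Vaswani, B.~Kveton, Z.~Wen, A.~Rao, M.~Schmidt, and Y.~Abbasi-Yadkori. New insights into bootstrapping for bandits. arXiv:1805.09793, 2018.
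\bibitem[Wan et~al.(2023)]{Wan23} R.~Wan, H.~Wei, B.~Kveton, and R.~Song. Multiplier bootstrap-based exploration. \emph{ICML}, 2023.
\bibitem[Wei(2026)]{Wei26} C.-Y. Wei. Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818, 2026.
\bibitem[Zimmert and Seldin(2021)]{ZS21} J.~Zimmert and Y.~Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{JMLR}, 22, 2021.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Corollary~\ref{cor:walk}}\label{app:walk}
\begin{proof}
For the analysis, write $Z_t=X_1+\dots+X_t$ with independent sign vectors $X_s$. Let $\Psi_t(L)=\EE\min_i(L_i+\sqrt NZ_{t,i})$, and let $I$ be the minimizing index. It is a function of $Z_t$, and $\EE[X_t\mid Z_t]=Z_t/t$. Hence
\[
\Psi_{t-1}(L)-\Psi_t(L)\le-\sqrt N\,\EE X_{t,I}\le\frac{\sqrt N}{t}\,\EE\max_i(-Z_{t,i})\le\sqrt{\frac{2N\log N}{t}}.
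\]

Let $P(b)$ be the probability that $i_t$ leads in round $t$ when its score is raised by $b$. As in Lemma~\ref{lem:decomp}, $\Psi_t(\Lh_t)-\Psi_t(\Lh_{t-1})\ge c_t-D_t'$, where $D_t'=b_t(P(0)-P(b_t))\le c_t$. Up to a shift, $\sqrt NZ_{t,i}$ is a sum of $t$ uniform $\{0,2\}$ weights with coefficient $\sqrt N$. Theorem~\ref{thm:hazard} gives
\[
D_t'\le C\big(1+b_t/\sqrt N\big)\sqrt{\log(e/q_t)/t}.
\]
The expected number of rounds with $q_t<1/(NT)$ is at most $1$, and $\EE b_t\le N$. So $\EE\sum_tD_t'=O(\sqrt{NT\log(NT)})$. Telescoping from $\Psi_0(0)=0$ to $\Psi_T(\Lh_T)\le\min_i\Lh_{T,i}$ yields $R_T\le\EE\sum_tD_t'+2\sqrt{2NT\log N}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:two}}\label{app:two}
\begin{proof}
Put $v=2^kn/y$ and $r'=r_k+\lceil C_0\kappa\rceil$, where $C_0$ is a large constant fixed in Step~2. By Lemma~\ref{lem:control}(a) and $D_t\le c_t$, we may assume $m_t\ge2$ and $v\le\gamma_0$, where $\gamma_0\le1$ is a small constant chosen after $C_0$.

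\emph{Step 1: choosing the large estimates.} Let $a_1\ge a_2\ge\cdots$ be the earlier estimates of arm $i_t$, padded with zeros. We know that $\sum_{j>r_k}a_j\ge y$. There are two cases.
\begin{enumerate}
\item[(I)] If $\sum_{j>r'}a_j\ge y/2$, then since $\sum_{j\le n}j^{-1/2}\le2\sqrt n$, some $r\in(r',n]$ has $a_r\sqrt r\ge y/(4\sqrt n)$.
\item[(II)] Otherwise $\sum_{r_k<j\le r'}a_j\ge y/2$. We take $r=r_k$, and then $a_r\ge y/(2r')\gtrsim y/\kappa$.
\end{enumerate}
In both cases $a_r\gtrsim y/n=2^k/v$, so $a_r>2^k$ if $\gamma_0$ is small enough. Rounds similar to $t$ have estimates below $2^k$, so they are not among the $r$ largest.

Write $S_{t-1,i_t}=S+S'$, where $S$ is the sum over the $m_t-1$ earlier similar rounds. Define
\[
F(x)=\EE\varphi_t(S'+x),\qquad \rho=2^{1-k},\qquad G=F+\rho,\qquad\lambda=2^k\sqrt n.
\]

\emph{Step 2: the coarse scale.} We claim that for all $x$,
\begin{equation}\label{eq:lip}
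\log G(x)-\log G(x+\lambda)\le\xi,\qquad\text{where }\xi=C(g_k+\sqrt\kappa\,v)\ge1.
\end{equation}
We cover $[x,x+\lambda]$ by at most $1+\lambda/(\delta a_r)$ steps of length $\delta a_r$.

In case (I), apply Theorem~\ref{thm:hazard} to $S'$, with $J$ indexing the $r$ largest estimates. The function $z\sqrt{\log(e/z)}$ is increasing on $[0,1]$ and is at most $(z+\rho)\sqrt{\log(e/\rho)}$ there. Hence
\[
G(x)-G(x+\delta a_r)\le C\sqrt{\kappa/r}\;G(x).
\]
Since $r>C_0\kappa$, we can fix $C_0$ so that the factor is at most $1/2$. Each step then lowers $\log G$ by at most $2C\sqrt{\kappa/r}$. The total decrease is at most a constant times
\[
\sqrt{\kappa/r}+\frac{\sqrt\kappa\,\lambda}{a_r\sqrt r}\lesssim1+\sqrt\kappa\,v.
\]

In case (II), let $B$ count the non-zero weights on the $r$ largest estimates. Put $\theta=\gamma_1((d+1)/\kappa)^2$ for a constant $\gamma_1\le1/2$. Markov's inequality for $\theta^B$, together with $r\lesssim\kappa$, gives
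\[
\PP(B\le\theta r)\le\theta^{-\theta r}(\pi+\theta)^r\le\pi^re^{C\kappa\sqrt\theta}\le2^{-k-d/2}\,2^{(d+1)/2}\le\rho
\]
if $\gamma_1$ is small enough. In Lemma~\ref{lem:swap} we have $U\ge B/r$ and $V\le1/\pi$. Therefore $F(x+\delta a_r)\ge\pi\theta(F(x)-\rho)$. As $2\pi\theta\le1$, this gives $G(x+\delta a_r)\ge\pi\theta\,G(x)$. Each step thus lowers $\log G$ by at most $\log\frac1{\pi\theta}\lesssim g_k$. The number of steps is bounded by a constant, because $\lambda/a_r\lesssim2^k\sqrt n\,\kappa/y\le v\le1$. This proves \eqref{eq:lip}.

\emph{Step 3: the fine scale.} Let $Z=(S-\EE S)/\lambda$, with positive and negative parts $Z_+$ and $Z_-$. The squares of the coefficients of $S$ sum to at most $\lambda^2$, so $\EE Z^2\lesssim1$. The weights are non-negative and $e^{-z}\le1-z+z^2/2$ for $z\ge0$, so $\EE e^{-sZ}\le e^{Cs^2}$ for $s\ge0$.

Fix $x$ and let $Q=G(S+x)/G(\EE S+x)$. Monotonicity and \eqref{eq:lip} give
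\[
-\xi(1+Z_+)\le\log Q\le\xi(1+Z_-).
\]
Let $H$ be the relative entropy in Lemma~\ref{lem:entropy} for the function $G$ and the sum $S$. Two applications of Jensen's inequality give
\[
H(x)\le\log\frac{\EE Q^2}{(\EE Q)^2}\le\log\EE e^{2\xi(1+Z_-)}+2\xi(1+\EE Z_+)\lesssim\xi^2.
\]
Also $\EE G(S+x)=P_t(x)+\rho\le3q_t$ for $x\ge0$. Lemma~\ref{lem:entropy}, applied with the $m_t-1$ similar rounds and $a=b_t/4$, now yields
\[
P_t(0)-P_t(b)\lesssim q_t\,\xi\,\frac{1+b/b_t}{\sqrt{m_t}}.
\]
Substituting in \eqref{eq:div} gives $D_t\lesssim c_t\xi/\sqrt{m_t}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tail}}\label{app:tail}
\begin{proof}
We may assume that $a=(a_s)$ is non-zero. First let the weights be independent, each with a density in $[1/2,3/2]$ with respect to $\cD$. Let $X$ be $S$ minus its mean under this law. Then $\EE X^2\lesssim\|a\|_2^2$. With independent signs $\sigma_s$ and copies $W_s'$, symmetrization and the inequalities of Jensen and Khintchine give
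\[
2\EE|X|\ge\EE\Big|\sum_sa_s\sigma_s|W_s-W_s'|\Big|\ge\EE\Big|\sum_sa_s\sigma_s\,\EE|W_s-W_s'|\Big|\gtrsim\|a\|_2.
\]
Since $\EE X_+=\EE X_-=\EE|X|/2$, Cauchy--Schwarz shows that both $\PP(X\ge0)$ and $\PP(X\le0)$ are at least a constant $\gamma_2>0$. This proves the first claim.

For the second, give each weight in $J$ the density $1+\varepsilon\chi/\delta$, where
\[
\chi(w)=\ind\{w\le w_0\}/\pi_--\ind\{w\ge w_0+\delta\}/\pi_+.
\]
For small $\varepsilon$ this density lies in $[1/2,3/2]$, and it lowers the mean of the weight by at least $\varepsilon$. So the event $E$ in question has probability at least $\gamma_2$ under the new law. By Cauchy--Schwarz, $\gamma_2^2\le\PP(E)(1+C\varepsilon^2)^{|J|}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowsto}}\label{app:lowsto}
\begin{proof}
In this proof, $O(\cdot)$ and $o(\cdot)$ may depend on $N$ and the gaps. Theorem~\ref{thm:adv} gives $R_t\le\EE D_{1:t}=O(\sqrt t)$. So arms other than arm $1$ are played $O(\sqrt t)$ times in expectation.

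We first locate the minimum score. Expectations here are over both the history and the weights. The sum $S^\circ=\frac12\sum_{s\le t:\,i_s=1}W_s$ satisfies $\EE|S^\circ-t/2|=o(t)$. Next, $S_{t,1}\ge S^\circ$ and $\EE S_{t,1}\le t/2$, so $\EE|S_{t,1}-t/2|=o(t)$. Finally, $\min_jS_{t,j}\le S_{t,1}$ and $\Phi_t\ge t/2-D_{1:t}$. Therefore
\begin{equation}\label{eq:min}
\EE\big|\min_jS_{t,j}-t/2\big|=o(t).
\end{equation}

Fix $i\ne1$. Write $\Delta=\Delta_i$ and $t'=\lfloor t/2\rfloor$, and let $\nu_t$ be the expected number of plays of $i$ in the window $(t',t]$. The variable $\Lh_{t,i}-t/2+D_{1:t}$ is non-negative by Lemma~\ref{lem:decomp}, and its mean is at most $\Delta t+o(t)$. By Markov's inequality, each of the following has probability at least $9/10-o(1)$:
\[
\Lh_{t,i}\le t/2+10\Delta t,\qquad \Lh_{t',i}\le t/4+5\Delta t,\qquad \text{$i$ is played at most $10\nu_t$ times in $(t',t]$}.
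\]
By the bound on $\EE D_{1:t}$ and by \eqref{eq:min}, each of the following has probability $1-o(1)$:
\[
\Lh_{t,i}\ge t/2-\Delta t,\qquad \PP_W\big(\min_{j\ne i}S_{t,j}>t/2-\Delta t\big)\ge1/2.
\]
For large $t$, all five hold with probability at least $1/2$. The estimates of arm $i$ in the window then sum to at least $t/4-6\Delta t\ge t/8$. Apply Lemma~\ref{lem:tail} with $J$ indexing these estimates and $\varepsilon=88\Delta$. This gives $\PP_W(S_{t,i}\le t/2-\Delta t)\ge\gamma e^{-C\Delta^2\nu_t}$. Since the scores are independent,
\[
\EE p_{t+1,i}\ge\tfrac{\gamma}{4}\,e^{-C\Delta^2\nu_t}.
\]

On the other hand, $\sum_{s\le t}\EE p_{s,i}=O(\sqrt t)$. So for every large $j$, some $t\in(4^j,2\cdot4^j]$ has $\EE p_{t+1,i}\le t^{-1/3}$, and hence $\nu_t\gtrsim j/\Delta^2$. The windows for different $j$ are disjoint. Summing over $j$ gives $\EE n_i\gtrsim\log^2T/\Delta_i^2$ for large $T$. The theorem follows from $R_T=\sum_{i\ne1}\Delta_i\EE n_i$.
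\end{proof}

\end{document}
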